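# A Doubly Logarithmic Dimension Threshold for Multi-Study Overdispersed Poisson Factor Models with Unspecified Distributions and Generic Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for counts from several studies usually take the latent factors and the overdispersion errors to be Gaussian. We determine how many variables are needed to do without both assumptions. The factors and covariates may have any sub-Gaussian law. The errors are conditionally independent and satisfy a moment bound, but their laws are unspecified and may depend on the factors. The numbers of studies, factors and covariates are fixed and known. Our results hold for almost every sequence of loadings drawn from a centered, bounded, compactly supported density that is bounded away from zero near the origin.

With $p$ variables, the worst-case width of the identified set of a slope, a shared covariance or a study-specific covariance is $\exp\{-2^{(1+o(1))p/r}\}$, where $r$ is an explicit number of factors. With $n$ individuals, there is a sharp threshold at $p=r\log_2\ln n$. Above it the rate $n^{-1/2+o(1)}$ is attainable uniformly over the unknown distributions, and below it no polynomial rate is. If the factors and covariates are bounded, then $p\ge C\ln\ln n$ variables suffice to match, to first order, a quasi-likelihood estimator that observes the factors of each study.

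*Keywords:* Multi-study; Count data; Overdispersion; Incidental parameters; Random subset sums.

## 1 Introduction

When the same variables are measured in several studies, a basic task is to separate the variation that recurs in all of them from the variation that belongs to one. Multi-study factor analysis (De Vito et al., 2019) does this through shared and study-specific factors. Single-cell sequencing experiments pose the same task for overdispersed counts with covariates.

For such data, Liu and Zhong (2024b) proposed MultiCOAP, a log-linear Poisson model with Gaussian factors and Gaussian overdispersion errors. Their asymptotic theory concerns the maximizer of an expected variational objective and requires $p^4=o(n)$, where $p$ is the number of variables and $n$ is the sample size. The Gaussian law of the factors is a deliberate departure from the single-study model of Liu and Zhong (2024a), which treats the factors as parameters. It is also hard to defend when cells fall into distinct types, as they do in the application of MultiCOAP. This raises the question of whether distributional assumptions are needed at all when $p$ is so much smaller than $n$.

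Existing theory does not reach this regime. Joint likelihood methods leave the law of the factors free (Wang, 2022; Liu et al., 2023), but carry an incidental parameter bias, typically of order $1/p$. Centered normal limits therefore call for $p\gg\sqrt n$. The theory of Cui and Xu (2026a) for marginal likelihood with a working Gaussian law has the same requirement. Chen et al. (2021) correct the leading bias when $p$ and $n$ are proportional, and Cui and Xu (2026b) study identifiability with flexible latent distributions.

The closest results come from nonlinear panel models. Exact moment conditions exist in special cases (Wooldridge, 1999; Bonhomme, 2012). Otherwise one can use bounds (Chernozhukov et al., 2013) or approximate moment conditions (Dhaene and Weidner, 2023). For average effects under a specified conditional likelihood, Beyhum et al. (2026) obtain a bias that decays exponentially in the number of observations per unit. In our notation, exponential decay corresponds to $p$ of order $\ln n$.

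A full answer for the multi-study count model should (a) specify neither latent distribution; (b) target the true parameters; (c) find the number of variables that is necessary and sufficient; and (d) say when the latent nature of the factors costs nothing. We give such an answer for generic loadings, under Conditions (A1)–(A4) below.

1. We find the exact exponent of the worst-case identified set, which shrinks *doubly* exponentially in $p$.
2. We locate the threshold for nearly root-$n$ estimation at $r\log_2\ln n$ variables. For a slope, $r$ is the smallest total number of factors in any study. For the shared covariance, it is the second smallest.
3. For bounded factors and covariates, we construct root-$n$ estimators with an oracle influence function from $O(\ln\ln n)$ variables.

No upper bound on $p$ is imposed. The results rest on one observation. Products of distinct counts evaluate the moment generating function of the factors at the $2^p$ subset sums of the loadings, and generic subset sums are exponentially dense.

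Section 2 presents the model, the identification result and a minimum distance estimator. Section 3 gives the threshold and the oracle expansion. Section 4 constructs the oracle-equivalent estimator, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Model and estimation

There are $S\ge2$ studies. For individual $i\le n_s$ of study $s$, we observe a normalization factor $a_{si}$, covariates $z_{si}\in\mathbb R^d$ and counts $x_{si1},\dots,x_{sip}$. Given all the other variables, the counts are independent, with
$$x_{sij}\sim \mathrm{Pois}(a_{si}\tilde y_{sij}),\qquad \ln\tilde y_{sij}=z_{si}^\top\beta_{sj}+\mathbf f_{si}^\top\alpha_j+\mathbf h_{si}^\top\gamma_{sj}+\varepsilon_{sij}.\tag{1}$$
Here $\mathbf f_{si}\in\mathbb R^q$ is the shared factor and $\mathbf h_{si}\in\mathbb R^{q_s}$ is the study-specific factor. The first covariate equals one. Intercepts may vary across studies, while the slopes $\beta_{sjk}=\beta_{jk}$, $k\ge2$, are common.

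The integers $S$, $d$, $q\ge1$ and $q_s\ge1$ are fixed and known. We put $n=\sum_sn_s$ and assume that each $n_s/n$ has a positive limit. We stack vectors as
$$u_{si}=(\mathbf f_{si},\mathbf h_{si}),\quad \ell_{sj}=(\alpha_j,\gamma_{sj}),\quad w_{si}=(z_{si},u_{si}),\quad \theta_{sj}=(\beta_{sj},\ell_{sj}).$$
Let $r_s=q+q_s$, and label the studies so that $r_1\le\dots\le r_S$.

### 2.1 Identifiability conditions

Fix a known constant $M$ with $M^2\ge4(d+r_S)$, and write $B(R)$ for the closed ball of radius $R$ about the origin.

* **(A1)** Individuals are independent, and identically distributed within a study. Given $(a_{si},w_{si})$, the errors $\varepsilon_{sij}$, $j\le p$, are independent, with $E(e^{\varepsilon_{sij}}\mid a_{si},w_{si})=1$ and $E(e^{4\varepsilon_{sij}}\mid a_{si},w_{si})\le e^{8M^2}$.
* **(A2)** $M^{-1}\le a_{si}\le M$, $\|\theta_{sj}\|\le M$ and $E\exp(\|w_{si}\|^2/M^2)\le3$.
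* **(A3)** $E(z_{si}z_{si}^\top)\succeq M^{-1}I$, $E(u_{si}z_{si}^\top)=0$ and $E(u_{si}u_{si}^\top)=I$.
* **(A4)** The loading sequence $L=(\alpha_j,\gamma_{1j},\dots,\gamma_{Sj})_{j\ge1}$ is a realization of i.i.d. vectors with mean zero and a Lebesgue density. For each $s$, the density of $\ell_{sj}$ is at most $M$, vanishes outside $B(M/2)$, and is at least $1/M$ on $B(1/M)$.

Condition (A1) allows the overdispersion law to vary with the variable, the study and the latent state. Condition (A3) is the second-moment version of the normalization in MultiCOAP. For large $M$, these conditions cover Gaussian factors and $N(0,\lambda_s)$ errors, once $\lambda_s/2$ is moved into the intercept. Condition (A4) defines what we mean by generic loadings. They are held fixed when the data are sampled, and their density is unknown.

Let $\mathcal M_p$ be the class of models on $p$ variables that satisfy (A1)–(A3). Let $\mathcal M_p(L)$ be the subclass in which every $\ell_{sj}$ is within $4^{-p}$ of its value in $L$. We consider three kinds of parameter $\vartheta$, with fixed indices $j,j'$.

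| Parameter $\vartheta$ | $r(\vartheta)$ |
|---|---|
| slope $\beta_{jk}$, $k\ge2$ | $r_1$ |
| shared covariance $\alpha_j^\top\alpha_{j'}$ | $r_2$ |
| study-specific covariance $\gamma_{sj}^\top\gamma_{sj'}$ | $\max(r_2,r_s)$ |

Define $\omega_p(\vartheta)$ as the supremum of $|\vartheta(P)-\vartheta(P')|$ over all $P\in\mathcal M_p(L)$ and $P'\in\mathcal M_p$ that give the observations the same law. The loadings of $P'$ need not be generic.

**Theorem 1.** *For almost every $L$ in (A4) and each parameter $\vartheta$ above,*
$$\omega_p(\vartheta)=\exp\{-2^{(1+o(1))p/r(\vartheta)}\}\qquad\text{as }p\to\infty.$$

Thus point identification over $\mathcal M_p$ fails for every large $p$, but only by a doubly exponentially small amount.

### 2.2 Estimation

Fix a study, drop its index, and use only the first $K\le p$ variables. For $T\subset\{1,\dots,K\}$, write $\theta_T=\sum_{j\in T}\theta_j$. With $\Lambda(\tau)=Ee^{\tau^\top w}$, Condition (A1) gives
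$$m(T,b):=E\Big\{e^{b^\top z}\prod_{j\in T}\frac{x_j}{a}\Big\}=\Lambda\{\theta_T+(b,0)\},\qquad b\in\mathbb R^d.\tag{2}$$
The overdispersion law does not appear in (2). Let $\hat m$ be the sample version of $m$, and set
$$\|m-m'\|_K=\max_T\sup_{\|b\|\le2MK}|m(T,b)-m'(T,b)|.$$
The *minimum distance estimator* is the parameter of a single-study model that satisfies (A1)–(A3) and minimizes $\|\hat m-m'\|_K$ to within $1/n$. Choosing it from a countable dense family makes it measurable.

To combine studies, fix $J\ge\max(j,j',q+q_1+q_2)$. Let $A$ and $B_s$ contain the first $J$ rows of the shared and specific loadings, and put $\Sigma_s=AA^\top+B_sB_s^\top$. The matrix $(A,B_1,B_2)$ has full column rank almost surely. Computing in the basis given by its columns yields
$$AA^\top=2\Sigma_1(\Sigma_1+\Sigma_2)^+\Sigma_2,\qquad B_sB_s^\top=\Sigma_s-AA^\top.\tag{3}$$
The first expression is twice the parallel sum of Anderson and Duffin (1969). We form the pseudoinverse from the $q+q_1+q_2$ leading eigenvalues, which makes (3) smooth near the truth. Substituting the estimates of the $\Sigma_s$ gives $\hat\vartheta$. Slopes are estimated from study 1.

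## 3 Asymptotic analysis

We first give the threshold.

**Theorem 2.** *Fix $0<\epsilon<1$ and let $r=r(\vartheta)$. The following hold for almost every $L$ in (A4).*

*(i) If $p\ge(1+\epsilon)r\log_2\ln n$, the estimator of Section 2.2 with $K=\lceil(1+\epsilon)r\log_2\ln n\rceil$ satisfies, for a constant $C$ and uniformly over $\mathcal M_p(L)$,*
$$\hat\vartheta-\vartheta=O_p\big[n^{-1/2}\exp\{C(\ln\ln n)^2\}\big].$$

*(ii) If $p\to\infty$ and $p\le(1-\epsilon)r\log_2\ln n$, then for all large $n$ every estimator satisfies*
$$\sup_{P\in\mathcal M_p(L)}P\big[|\hat\vartheta-\vartheta|\ge\exp\{-(\ln n)^{1-\epsilon/2}\}\big]\ge\tfrac12.$$
*This remains true when the supremum is restricted to models with $\|w_{si}\|\le M$.*

The error in (i) is $n^{-1/2+o(1)}$, whereas the error in (ii) exceeds every negative power of $n$. One study with few factors lowers the threshold for all slopes. Two such studies are needed to lower it for the shared covariance.

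We next remove the subpolynomial factor. Let $\mu_{sij}=a_{si}\exp(\theta_{sj}^\top w_{si})$. Choose working weights $V_{sij}=v_{sj}(a_{si},\theta_{sj}^\top w_{si})$, where $v_{sj}$ lies between two positive constants and is uniformly Lipschitz in its second argument.

An oracle that observes the factors of study $s$ would solve the quasi-likelihood equation
$$\sum_iV_{sij}w_{si}(x_{sij}/\mu_{sij}-1)=0.$$
It would then standardize the factors so that the two equalities in (A3) hold in the sample. Its influence function is
$$\varphi_{sij}=\{E(V_{sij}w_{si}w_{si}^\top)\}^{-1}V_{sij}w_{si}\Big(\frac{x_{sij}}{\mu_{sij}}-1\Big)+\begin{pmatrix}\{E(z_{si}z_{si}^\top)\}^{-1}z_{si}u_{si}^\top\ell_{sj}\\ \frac12(u_{si}u_{si}^\top-I)\ell_{sj}\end{pmatrix}.$$

**Theorem 3.** *There is a constant $C_0$, depending only on $M$, $d$ and the $r_s$, with the following property for almost every $L$ in (A4). Suppose $p\ge C_0\ln\ln n$, and consider any sequence of models in $\mathcal M_p(L)$ with $\|w_{si}\|\le M$. Then there are random orthogonal matrices $O_s$ such that, for each $s$ and each fixed $j$, the estimator of Section 4 satisfies*
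$$\begin{pmatrix}\hat\beta_{sj}\\O_s\hat\ell_{sj}\end{pmatrix}-\theta_{sj}=\frac1{n_s}\sum_{i=1}^{n_s}\varphi_{sij}+o_p(n^{-1/2}).$$
*If the model for the first $J$ variables does not change with $n$, the resulting estimators of their slopes and of the matrices in (3) are jointly asymptotically normal at rate $\sqrt n$, centered at the true values.*

When $V_{sij}$ is proportional to $\mu_{sij}^2/\mathrm{var}(x_{sij}\mid a_{si},w_{si})$, the first term of $\varphi_{sij}$ is the efficient influence function for the regression with observed factors (Chamberlain, 1987). By Theorem 2(ii), the order $\ln\ln n$ cannot be reduced.

## 4 Algorithm

Fix a study, write $n$ for its sample size, and let $K=\lceil C_0\ln\ln n\rceil$. The construction follows the idea of a corrected score (Nakamura, 1990): each function of the factors is replaced by an almost unbiased estimate. Let $\mathcal G$ consist of the monomials of degree one or two in $u$, together with the functions $e^{\ell^\top u}$ for $\|\ell\|\le2M$. Put $\kappa=\sqrt{\ln K/K}$.

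**Proposition 1.** *Fix $\sigma\ge1$. For almost every $L$ and all large $K$, let $\ell_1,\dots,\ell_K$ be any vectors that lie, up to a common orthogonal transformation, within $2\cdot4^{-K}$ of the study's loadings in $L$. From these vectors one can construct two disjoint sets of indices, called kits. For each kit, $g\in\mathcal G$ and $j\le K$, one can also construct a multilinear polynomial $\Psi_{g,j}$ in the variables $y_l$, with $l$ in the kit and $l\ne j$, that has the following property.*

*Let $\|u\|\le M$. Let the $y_l$ be independent, with $\mathrm{var}(y_l)\le\sigma^2$ and $|Ey_l-e^{\ell_l^\top u}|\le\Delta\le\kappa$. Then, for a constant $c>0$,*
$$E\Psi_{g,j}(y)=g(u)+\nabla g(u)^\top\delta+O\{\kappa\Delta+\exp(-e^{cK})\},\qquad\mathrm{var}\,\Psi_{g,j}(y)=O(1/K).$$
*The vector $\delta=O(\Delta)$ depends on neither $g$ nor $j$. All constants depend only on $M$, $\sigma$ and the number of factors.*

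Errors in the parameters therefore act, to leading order, as a common shift of the factor, which standardization can remove. For a positive definite matrix $\Sigma$ partitioned according to $(z,u)$, define
$$\mathcal N(\theta_j,\Sigma)=\big(\beta_j+\Sigma_{zz}^{-1}\Sigma_{zu}\ell_j,\ (\Sigma_{uu}-\Sigma_{uz}\Sigma_{zz}^{-1}\Sigma_{zu})^{1/2}\ell_j\big).$$
One update takes current values $\theta_1,\dots,\theta_K$ and a fresh batch of individuals. A bar denotes a batch average.

1. Set $y_j=x_je^{-\beta_j^\top z}/a$. With the first kit, form $R_j=y_j\Psi_{g,j}(y)-1$ for $g(u)=e^{-\ell_j^\top u}$.
2. With the first kit, form $\hat\Sigma$ from $\overline{ww^\top}$ by replacing each monomial $g$ in $u$ with $\Psi_{g,1}(y)$.
3. With the second kit, estimate the coordinates of $u$ by the polynomials that omit $j$. Project the result on $B(M)$ to obtain $\check u_j$, and put $\check w_j=(z,\check u_j)$.
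4. For a weight function $V$, compute
$$\psi_j^V=\Big\{\overline{V(a,\check w_1)\check w_1\check w_1^\top}\Big\}^{-1}\,\overline{V(a,\check w_j)\check w_jR_j}.$$
5. Return $\mathcal N(\theta_j+\psi_j^1,\hat\Sigma)$ for $j\le K$, where $\psi_j^1$ uses $V\equiv1$.

An update returns its input if any step is undefined. Start from the minimum distance estimator on $K$ variables and $\lfloor n/\ln K\rfloor$ individuals. Perform $K^2$ updates, the $\nu$th on $n_\nu=\lfloor2^{\nu-K^2}n/\ln K\rfloor$ individuals.

Use all remaining individuals in a final update, modified as follows. For variable $j$, take $V(a,w)=v_j(a,\theta_j^\top w)$. Let $\hat\Gamma$ be the least squares coefficient from regressing $\psi_l^V-\psi_l^1$ on $\ell_l$ over $l\le K$. The estimator is
$$\hat\theta_j=\mathcal N(\theta_j+\psi_j^V-\hat\Gamma\ell_j,\ \hat\Sigma).$$

## 5 Discussion

Under (A1)–(A4), about $r\log_2\ln n$ variables can take the place of both Gaussian assumptions in the multi-study count model. In particular, for generic loadings, the restriction $p^4=o(n)$ does not by itself make those assumptions necessary.

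The results have four main limitations.

* Some genericity is necessary. For integer loadings in a single study, the scale of the loadings can be unidentified to within $\exp(-p^4)$; see Appendix C.
* The lower bounds use overdispersion laws that depend on the factors. A parametric overdispersion family may need fewer variables.
* We prove the exact root-$n$ rate only for bounded factors and covariates, and without a sharp value of $C_0$.
* The estimators establish what is statistically possible. We make no claim about their computing cost or finite-sample performance, and we report no numerical experiments.

A practical version of Proposition 1, and an extension to a growing number of covariates, would be useful next steps.

# Supplementary Materials

Except where studies are combined, we consider one study with $r$ factors. Constants $c,C>0$ may change from line to line. A set is an *$h$-net* of $X$ if every point of $X$ lies within distance $h$ of it. A subscript $T$ denotes summation over $j\in T$.

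## Appendix A. Two lemmas

The first lemma is a multivariate random subset sum theorem with a sharp leading term. Related results are due to Lueker (1998) and Becchetti et al. (2022), and the doubling idea goes back to Erdős and Rényi (1965).

**Lemma 1.** *Let $t_j\in\mathbb R^r$ be i.i.d. with mean zero. Suppose their density is at most $M$, vanishes outside $B(M)$, and is at least $1/M$ on $B(1/M)$. There is an integer $C=C(M,r)$ such that, for all large $k$ and all integers $1\le m\le k^{3/2}$, the subset sums of $t_1,\dots,t_{m+Ck}$ form a $2^{-m/r}$-net of $B(k)$ with probability at least $1-k^{-6}$.*

*Proof.* Put $h=2^{-m/r}$ and $\rho=1/M$. Start with $\mathcal A=B(h/2)$, which has volume $|\mathcal A|=c2^{-m}$. Each new vector $t$ replaces $\mathcal A$ by $\mathcal A\cup(\mathcal A+t)$. Every point of $\mathcal A$ is then within $h/2$ of a subset sum. A step multiplies the volume by $2-X$, where $X=|\mathcal A\cap(\mathcal A+t)|/|\mathcal A|$ satisfies
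$$E(X\mid\mathcal A)\le\sup_xP(x-t\in\mathcal A\mid\mathcal A)\le M|\mathcal A|.\tag{4}$$

*Stage 1.* While $|\mathcal A|\le k^{-11}$, we have $X\le k^{-2}$ except with probability $Mk^{-9}$. After $m$ steps, therefore, $|\mathcal A|\ge k^{-11}$ except with probability $O(k^{-7})$. By Hoeffding's inequality, each subset sum has norm above $k$ with probability at most $Ce^{-c\sqrt k}$. So the expected volume of $\mathcal A\setminus B(k+1)$ is at most $Ce^{-c\sqrt k}$. Discard that part. Volume at least $k^{-11}/2$ remains, except with probability $O(k^{-7})$.

*Stage 2.* Call $\mathcal A$ thick if it fills more than two thirds of some ball of radius $\rho$. If it is not thick, the middle term of (4) is at most $1-c$. The volume then grows by a factor of at least $1+c/2$ with probability at least $c/2$. During $k$ further steps the set stays in $B(Ck)$, so only $O(\ln k)$ such increases can occur. Except with probability $e^{-ck}$, the set is therefore thick after these steps, in a ball whose center $x_0$ lies in $B(Ck)$.

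*Stage 3.* For a small constant $\rho'\le\rho/2$, each point of $x_0+B(2\rho')$ is now covered by the next step with probability at least $c$. After $k$ more steps, Markov's inequality shows that the uncovered part of this ball has volume at most $e^{-ck}$, except with probability $Ce^{-ck}$.

*Stage 4.* Except with probability $e^{-ck}$, at least $k$ of the next $Ck$ vectors fall in $B(\rho')$. Given which ones do, they are independent with bounded density. A given point of $x_0+B(\rho')$ stays uncovered with probability at most $(Ce^{-ck})^k$. Take a union bound over an $h/2$-net with $O(2^m)$ points. Except with probability $e^{-ck^2}$, the subset sums now form an $h$-net of $x_0+B(\rho')$.

*Stage 5.* Partition $B(\rho)$ into finitely many cells of positive volume and diameter at most $\rho'$. For any constant $C'$, a further $Ck$ vectors put at least $C'k$ vectors in each cell, except with probability $e^{-ck}$. Given $x\in B(k)$, start from $y=x-x_0$. While $\|y\|>\rho$, subtract an unused vector from the cell containing $\rho y/\|y\|$. This reduces the norm by at least $\rho/2$, so it happens $O(k)$ times. Then subtract a vector from the cell containing $y$. The remainder lies in $B(\rho')$, and Stage 4 completes the proof. ∎

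The second lemma is in the spirit of discrete-norm inequalities for polynomials (Rakhmanov, 2007).

**Lemma 2.** *Let $F$ be holomorphic and bounded by $1$ on $\{\xi\in\mathbb C^D:\|\mathrm{Re}\,\xi\|_\infty\le1,\ \|\mathrm{Im}\,\xi\|_\infty\le\sigma\}$, where $0<\sigma\le1$. Suppose $|F|\le\epsilon$ on a set of real points that is an $h$-net of $[-\frac12,\frac12]^D$. Then, for every multi-index $\nu$ and all small $h$,*
$$|\partial^\nu F(0)|\le Ch^{-|\nu|}(\epsilon+e^{-c/h}),$$
*where $c$ and $C$ depend only on $D$, $\sigma$ and $\nu$.*

*Proof.* It suffices to treat $|\nu|\le1$. Translation and rescaling then give these bounds on a smaller cube, and we can repeat the argument with $\partial_iF$ in place of $F$.

Let $m=c_0/h$ and $F_0(\xi)=F(\xi)\exp(-m\sum_i\xi_i^2)$. Let $A_0$ be the larger of $e^{-m/4}$ and $\max_{[-1,1]^D}|F_0|$. Fix all coordinates except $\xi_i$ at real values in $[-1,1]$, and consider the rectangle $|\mathrm{Re}\,\xi_i|\le1$, $0\le\mathrm{Im}\,\xi_i\le\sigma$. The function $F_0e^{2\mathrm im\xi_i/\sigma}$ is bounded by $A_0$ on its bottom side and by $e^{-m}$ on the other three. The maximum principle, here and on the reflected rectangle, gives
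$$|F_0|\le A_0\exp(2m|\mathrm{Im}\,\xi_i|/\sigma).$$
Cauchy's estimate on discs of radius $\sigma/m$ yields $\|\nabla F_0\|\le CmA_0$ on $[-\frac34,\frac34]^D$.

If $A_0>e^{-m/4}$, the maximum of $|F_0|$ is attained in $[-\frac12,\frac12]^D$. Comparison with a nearest net point gives $A_0\le\epsilon+CmhA_0$. For small $c_0$ this implies $A_0\le2\epsilon$. Finally, $F$ and $F_0$ have the same value and gradient at zero. ∎

## Appendix B. Upper bounds in Theorems 1 and 2

Write
$$\mathrm{dist}(\theta,\theta')=\min_O\max_j\|\theta_j-(\beta_j',O\ell_j')\|,$$
where $O$ ranges over orthogonal matrices.

**Proposition 2.** *Fix $\epsilon>0$. For almost every $L$ and all large $p$, the following holds. If $P$ is one study of a model in $\mathcal M_p(L)$, and $P'$ is any single-study model of the same dimensions satisfying (A1)–(A3), then*
$$\mathrm{dist}(\theta,\theta')\le e^{p^2}\big[\|m-m'\|_p+\exp\{-2^{(1-\epsilon)p/r}\}\big].$$

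*Proof.* Let $I_0=\{1,\dots,\lceil p^{2/3}\rceil\}$. Apply Lemma 1 with $k=|I_0|$, a union bound and the Borel–Cantelli lemma. Almost surely, for all large $p$ and every $j$, the sums $\ell_T$ with $T$ disjoint from $I_0\cup\{j\}$ form an $h$-net of $B(k)$, where
$$h=2^{-(p-Cp^{2/3})/r}.$$
After increasing $C$, this holds throughout $\mathcal M_p(L)$, since the sums move by at most $p4^{-p}$. Almost surely, the empirical law of the $\ell_j$, $j\in I_0$, also converges to the loading law. Fix an $L$ with both properties.

Suppose the inequality fails along a sequence of pairs $(P_p,P_p')$. Then $\mathcal D:=\|m-m'\|_p\le2Me^{-p^2}$. By (A2), we may pass to a subsequence along which the laws of $w$ and $w'$ converge. Their moment generating functions $\Lambda_p$ and $\Lambda_p'$ then converge locally uniformly on $\mathbb C^{d+r}$, to $\Lambda$ and $\Lambda'$. The limit laws satisfy (A3). We may also assume that the empirical law of $(\theta_j,\theta_j')$, $j\in I_0$, converges to some $\Pi$.

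Put $\tau(T,b)=\theta_T+(b,0)$ and define $\tau'(T,b)$ similarly. Whenever $\|\tau(T,b)\|\le Mp$, identity (2) gives
$$|\Lambda_p\{\tau(T,b)\}-\Lambda_p'\{\tau'(T,b)\}|\le\mathcal D.\tag{5}$$

*Step 1: the limits agree up to rotation.* Let $\mathcal S$ be the additive semigroup generated by the support of $\Pi$ and the pairs $((b,0),(b,0))$. Every neighborhood of a support point contains a positive fraction of the pairs indexed by $I_0$. Hence each $(\upsilon,\upsilon')\in\mathcal S$ is a limit of pairs $(\tau(T,b),\tau'(T,b))$, where $T\subset I_0$ has bounded size and can avoid any prescribed set of bounded size. By (5), $\Lambda(\upsilon)=\Lambda'(\upsilon')$.

If $(\upsilon,\upsilon_1')$ and $(\upsilon,\upsilon_2')$ both belong to $\mathcal S$, then under the limit law
$$E\big(e^{\upsilon_1'^\top w'}-e^{\upsilon_2'^\top w'}\big)^2=\Lambda(2\upsilon)-2\Lambda(2\upsilon)+\Lambda(2\upsilon)=0.$$
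Since $E(w'w'^\top)$ is nonsingular, $\upsilon_1'=\upsilon_2'$. Thus $\mathcal S$ is the graph of an additive map $\Xi$. Its domain contains $\mathbb R^d\times B(1/M)$ and hence is all of $\mathbb R^{d+r}$. The map is bounded near zero, so it is linear.

We have $\Xi(b,0)=(b,0)$. Differentiating $\Lambda'(\Xi\upsilon)=\Lambda(\upsilon)$ twice at zero gives
$$\Xi^\top E(w'w'^\top)\Xi=E(ww^\top).\tag{6}$$
By (A3), the off-diagonal block of (6) forces $\Xi$ to be block diagonal, and the lower block then gives $\Xi=\mathrm{diag}(I,O)$ with $O$ orthogonal. Rotating the factors and loadings of $P_p'$ changes neither side of the desired inequality. We may therefore assume $\Xi=I$ and $\Lambda'=\Lambda$.

*Step 2: bounded subset sums nearly agree.* Let $R=40(r+1)M$. Call $(T,b)$ admissible if $|T\cap I_0|\le1$ and $\tau(T,b)\in B(R)$. We claim that $\tau'(T,b)-\tau(T,b)\to0$ uniformly over admissible pairs.

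It is enough to consider admissible pairs with $\tau_p=\tau(T,b)\to\tau$. Write $\tau_p'=\tau'(T,b)$. For every $\upsilon$, Step 1 and (5) provide $\upsilon_p'\to\upsilon$ such that $\Lambda_p'(\tau_p'+\upsilon_p')\to\Lambda(\tau+\upsilon)$. Taking for $\upsilon$ the vertices of large cubes shows that the nonnegative convex functions $\Lambda_p'(\tau_p'+\cdot)$ are locally uniformly bounded. They are thus locally equi-Lipschitz and converge to $\Lambda(\tau+\cdot)$. By convexity their gradients converge too, so
$$\nabla\Lambda_p'(\tau_p')-\nabla\Lambda_p'(\tau)\to0.$$
The functions $\Lambda_p'$ are convex, and uniformly strongly convex near $\tau$. The last difference therefore has norm at least $c\min(1,\|\tau_p'-\tau\|)$, which proves the claim.

*Step 3: one analytic map links the two sets of sums.* Let $e_i$ denote the coordinate vectors. For a small fixed $\eta>0$, the map
$$\Phi(\tau)=\big(\Lambda(\tau+\eta e_i)-\Lambda(\tau)\big)_{i\le d+r}$$
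has nonsingular Jacobian on $B(R)$, because $\nabla^2\Lambda$ is positive definite. By Step 1, choose sets $T_i\subset I_0$ of bounded size and vectors $b_i$ such that $\tau(T_i,b_i)$ and $\tau'(T_i,b_i)$ both tend to $\eta e_i$. Define $\Phi_p$ and $\Phi_p'$ like $\Phi$, using $\Lambda_p$ and $\Lambda_p'$ and these two increments respectively. Both maps converge locally uniformly to $\Phi$.

For a small fixed $\sigma$ and large $p$, the map $\Phi_p'$ has a uniformly Lipschitz inverse on every complex ball of radius $2\sigma$ centered in $B(R)$. By the inverse function theorem, $\mathcal H=(\Phi_p')^{-1}\circ\Phi_p$ is well defined and holomorphic on the complex $\sigma$-neighborhood of $B(R)$, where it tends uniformly to the identity. By (5) and Step 2,
$$\tau'(T,b)=\mathcal H\{\tau(T,b)\}+O(\mathcal D)\tag{7}$$
for all admissible $(T,b)$ with $T$ disjoint from the $T_i$.

*Step 4: the map is almost linear.* Call a quantity negligible if it is $O\{C^p(\mathcal D+e^{-c/h})\}$ for some constants, uniformly in the indices involved.

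Fix $j\notin I_0$. Consider the points $\tau=\tau(T,b)\in B(3R/4)$ with $T$ disjoint from $I_0\cup\{j\}$. They form an $h$-net of $B(3R/4-1)$. At these points, (7) gives
$$\mathcal H(\tau+\theta_j)-\mathcal H(\tau)-\theta_j'=O(\mathcal D).$$
By Lemma 2, $\nabla\mathcal H(\tau+\theta_j)-\nabla\mathcal H(\tau)$ is negligible for *every* $\tau\in B(R/2)$. The same argument applies with $(b,0)$ in place of $\theta_j$, for $\|b\|\le4M$.

The Steinitz lemma states that vectors in $\mathbb R^r$ of norm at most one and sum zero can be ordered so that all partial sums have norm at most $r$ (Grinberg and Sevast'yanov, 1980). Let $T$ be disjoint from $I_0$, with $\tau(T,b)\in B(4M)$. Apply the lemma to the $\ell_j$, $j\in T$, together with $-\ell_T$. This orders $T$ so that the partial sums of the $\ell_j$ lie in $B\{4(r+1)M\}$.

Move from $0$ to $\tau(T,b)$ by adding the $\theta_j$ in this order, resetting the first $d$ coordinates after each addition. The path has $O(p)$ steps and stays in $B(R/2)$. Hence $\nabla\mathcal H-\Xi_p$, where $\Xi_p=\nabla\mathcal H(0)$, is negligible on an $h$-net of $B(4M-1)$. By Lemma 2 it is negligible on $B(2M)$. Since $\mathcal H(0)=O(\mathcal D)$, so is $\mathcal H(\tau)-\Xi_p\tau$.

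By (7), $\theta_j'-\Xi_p\theta_j$ is negligible for every $j$ outside the $T_i$, and so is $\Xi_p(b,0)-(b,0)$ for $\|b\|\le1$. By (5) and (7), $\Lambda_p'(\Xi_p\tau)-\Lambda_p(\tau)$ is negligible on an $h$-net of $B(M)$. Lemma 2 makes its Hessian at zero negligible. Thus (6) holds for $\Xi_p$ up to a negligible error, and $\Xi_p$ differs negligibly from a matrix $\mathrm{diag}(I,O)$ with $O$ orthogonal.

Repeating Steps 3 and 4 with a disjoint choice of the $T_i$ covers the omitted indices. The two orthogonal matrices differ negligibly, since their actions on the $\ell_j$, $j\notin I_0$, do, and these vectors have a nondegenerate limiting second moment. So $\mathrm{dist}(\theta,\theta')$ is negligible. For large $p$ we have $c/h\ge2^{(1-\epsilon)p/r}$, and this is a contradiction. ∎

**Upper bound in Theorem 1.** If the two models give the observations the same law, then $m=m'$ in every study. Apply Proposition 2 to study 1 for a slope, to studies 1 and 2 for the shared covariance, and to studies 1, 2 and $s$ for a specific covariance. All these studies have at most $r(\vartheta)$ factors.

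For the covariances, $\Sigma_1'+\Sigma_2'$ converges to a matrix of rank $q+q_1+q_2$. Hence $(A',B_1',B_2')$ eventually has full column rank, and (3) holds for both models. Since (3) is locally Lipschitz,
$$\omega_p(\vartheta)\le Ce^{p^2}\exp\{-2^{(1-\epsilon)p/r(\vartheta)}\}$$
for every $\epsilon>0$ and all large $p$. ∎

**Proof of Theorem 2(i).** On a cube of side at least one, a smooth function satisfies $\sup|F|\le\sum_{\nu\in\{0,1\}^d}\int|\partial^\nu F|$. Apply this in $b$ to $\hat m(T,b)-m(T,b)$ on $[-2MK,2MK]^d$. By (A1) and (A2), each derivative is a centered average of i.i.d. terms with second moment at most $C^KEe^{CK\|w\|}\le e^{CK^2}$. Summing over $T$ gives
$$E\|\hat m-m\|_K\le e^{CK^2}n^{-1/2}.$$
The fitted model satisfies $\|m'-m\|_K\le2\|\hat m-m\|_K+1/n$. Proposition 2, applied to the first $K$ variables, gives for every $\epsilon'>0$
$$\mathrm{dist}(\hat\theta,\theta)=O_p\big(e^{CK^2}[n^{-1/2}+\exp\{-2^{(1-\epsilon')K/r_s}\}]\big).\tag{8}$$
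Choose $\epsilon'$ so that $(1-\epsilon')(1+\epsilon)=1$. When $r_s\le r(\vartheta)$, the second term in brackets is at most $1/n$. The result follows from (3). ∎

## Appendix C. Lower bounds in Theorems 1 and 2

Define a base model for each study as follows. Let $a=1$, and let $z$ consist of a one followed by independent random signs. Let $u$ be independent of $z$, with the uniform density $g_0$ on $[-\sqrt3,\sqrt3]^r$. Take $\theta_j=(0,\ell_j)$, with the loadings given by $L$.

Given $w$, let the rates $\tilde y_j$ be independent, take only the values $e^{\pm M^2}$, and have means $e^{\theta_j^\top w}$. Then $\|w\|\le M$ and $e^{\varepsilon_j}\le e^{2M^2}$, so (A1)–(A3) hold.

**Proposition 3.** *Fix $\epsilon>0$ and put $\delta_p=\exp\{-2^{(1+\epsilon)p/r}\}$. For almost every $L$ and all large $p$, every $\theta'$ with $\max_j\|\theta_j'-\theta_j\|\le\delta_p$ is the parameter of a model that satisfies (A1)–(A3), has $\|w\|\le M$, and gives the observations the same law as the base model.*

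*Proof. Step 1: the subset sums are well spread.* The probability that two distinct subset sums lie within $2\cdot5^{-p}$ of each other is at most $C(4/5)^p$.

Let $h=2^{-(1+\epsilon/2)p/r}$ and $k=\lceil4/\epsilon\rceil$. Suppose more than $2^k$ subset sums lie within $2h$ of some $\ell_{T_0}$. An affine space of dimension $k-1$ contains at most $2^{k-1}$ vertices of the unit cube. So among these subsets there are $T_1,\dots,T_k$ whose indicator differences $1_{T_i}-1_{T_0}$ are linearly independent.

For fixed such sets, the vector $(\ell_{T_i}-\ell_{T_0})_{i\le k}$ has density at most $M^k$, because a nonsingular integer matrix has determinant at least one in absolute value. The probability that such a cluster exists is therefore at most $2^{p(k+1)}(Ch^r)^k\le C2^{-p}$.

By the Borel–Cantelli lemma, and since $p\delta_p=o(\min\{h,5^{-p}\})$, the points $\tau_T=\ell_T'$ eventually have two properties. They are $5^{-p}$-separated, and at most $2^k$ of them lie within $h$ of any one.

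*Step 2: interpolation.* Let $D=4Mp$ and $m=\lceil p^3/h\rceil$. With $\mathsf T_m$ the Chebyshev polynomial, put
$$Q(x)=\frac{\mathsf T_m\{1+2(h^2-x^2)/D^2\}}{\mathsf T_m(1+2h^2/D^2)}.$$
Then $Q(0)=1$, $|Q|\le1$ on $[0,D]$, and $|Q|\le2e^{-mh/D}\le2e^{-cp^2}$ on $[h,D]$. For nonempty $T$, define
$$Q_T(\tau)=Q(\|\tau-\tau_T\|)\,\frac{\|\tau\|^4}{\|\tau_T\|^4}\prod_{T':\,0<\|\tau_{T'}-\tau_T\|<h}\frac{\|\tau-\tau_{T'}\|^2}{\|\tau_T-\tau_{T'}\|^2}.$$
This polynomial has degree at most $3m$ and equals one at $\tau_T$. Its absolute value is at most $C^pe^{-cp^2}$ at all other nodes, and at most $C^p$ on $[-1,1]^r$. The matrix $\{Q_T(\tau_{T'})\}$ thus differs from the identity by $o(1)$ in row-sum norm.

Consequently, any values $v_T$ with $|v_T|\le1$ are interpolated by a polynomial $\Pi$ that is a linear combination of the $Q_T$, with coefficients linear in $v$ and bounded by two. This polynomial vanishes to order four at zero. It is bounded by $C^p$ on $[-1,1]^r$, so expansion in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^m$.

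Let $\varphi$ be the density of $r$ independent coordinates, each a sum of $3m+2$ independent uniform variables on $[-1/(3m+2),1/(3m+2)]$. It is supported in $[-1,1]^r$. Its derivatives of order at most $3m$ are bounded by $(3m+2)^{3m+r}$, and its moment generating function satisfies $\hat\varphi\ge1$.

Choose $\Pi$ to interpolate $v_T/\hat\varphi(\tau_T)$, and set $g_1=\Pi(-\nabla)\varphi$. Its Laplace transform is $\Pi\hat\varphi$. By linearity, for arbitrary values $v_T$ we obtain
$$\int g_1(u)e^{\tau_T^\top u}du=v_T,\qquad\|g_1\|_\infty\le(Cm)^{Cm}\max_T|v_T|.\tag{9}$$
All moments of $g_1$ of order at most two vanish.

*Step 3: the alternative model.* For each $z$, apply (9) to
$$v_T=e^{-\beta_T'^\top z}\int g_0(u)e^{\ell_T^\top u}du-\int g_0(u)e^{\ell_T'^\top u}du=O(C^p\delta_p).$$
Since $m\ln m=o(2^{(1+\epsilon)p/r})$, we have $\|g_1\|_\infty\to0$. So $g_0+g_1$ is a density with mean zero and identity covariance. Use it as the conditional density of $u$ given $z$. Let the rates again take the values $e^{\pm M^2}$ independently, now with means $e^{\theta_j'^\top w}$.

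This model satisfies (A1)–(A3). By construction, $E(\prod_{j\in T}\tilde y_j\mid z)$ is the same in both models for every $T$. These moments determine the law of a vector whose coordinates take two fixed values. Hence the rates, and therefore the counts, have the same law given $z$. ∎

**Lower bounds.** Let $\delta=\exp\{-2^{(1+\epsilon')p/r(\vartheta)}\}$ for a fixed $\epsilon'>0$. Proposition 3 hides a perturbation of size $\delta$ in every study with $r_s\ge r(\vartheta)$.

* For a slope, change $\beta_{jk}$ by $\delta$ in all studies.
* For the shared covariance, or the specific covariance of study 1, rotate the pairs formed by the first coordinates of $\alpha_j$ and $\gamma_{1j}$ through the angle $\delta/M$, for all $j$. Rotating $u_{1i}$ accordingly leaves study 1 unchanged. Proposition 3 applies to the other studies, since $r_s\ge r_2$.
* For the specific covariance of study $s\ge2$, multiply all $\gamma_{sj}$ by $1-\delta/M$.

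In each case, the derivative of $\vartheta$ along the perturbation is nonzero for almost every $L$. We obtain two models in $\mathcal M_p(L)$, both with $\|w_{si}\|\le M$, that have the same observable law and whose values of $\vartheta$ differ by at least $c\delta$. This completes the proof of Theorem 1.

For Theorem 2(ii), take $\epsilon'=\epsilon/4$. Then $c\delta>2\exp\{-(\ln n)^{1-\epsilon/2}\}$ for large $n$. Any estimator is at least half this distance from the truth with probability at least one half under one of the two models. ∎

*Integer loadings.* Suppose all $\ell_j\in\mathbb Z^r\cap B(M/2)$, and take $\theta_j'=(1-\delta)\theta_j$. Then $v_T$ depends on $T$ only through $\ell_T$, and distinct nodes are more than $1/2$ apart. Steps 2 and 3 apply to the distinct nonzero nodes with $h=1/2$, $m=2p^3$ and $\delta=\exp(-p^4)$. This proves the claim in Section 5.

## Appendix D. Proof of Proposition 1

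In this appendix $C$ depends only on $r$ and $\sigma$. Let $\eta>0$ be a small constant, chosen so that $C\eta\le1/2$ wherever $C\eta$ appears below. Choose $\rho\le1/M$ with $e^{2\rho M}-1\le\eta/4$, and put $\lambda=(\eta/\sigma)^2$. Constants in $O(\cdot)$ may also depend on $M$.

Rescale by $t_l=\ell_l/\rho$ and $\zeta=\rho u$, and regard each $g\in\mathcal G$ as a function of $\zeta$. Let $N=\lfloor c_1K\rfloor$ for a small $c_1>0$, and let $k=\lfloor\lambda N\rfloor$.

*Step 1: kits.* Let $t$ be uniform on $B(1)$ and put $\phi(t)=(r+2)(1-\|t\|^2)/2$. Then $E\phi(t)=1$ and $E\nabla\phi(t)=0$. We use the integration by parts that underlies score matching (Hyvärinen, 2005). With $\Phi(\zeta)=E\{\phi(t)e^{t^\top\zeta}\}$,
$$E\{(e^{t^\top\zeta}-1)\phi(t)\}=\Phi(\zeta)-1,\qquad E\{(e^{t^\top\zeta}-1)\nabla\phi(t)\}=-\zeta\Phi(\zeta).\tag{10}$$

A kit consists of disjoint index sets $I,I',I''$, with $\|t_l\|\le2$ for all their members, such that for a constant $C_1=C_1(r)$:

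* **(K1)** $|I|=N$, and the two expectations in (10) differ from the corresponding averages over $I$ by at most $C_1\{\ln(N+\|\zeta\|)/N\}^{1/2}$, for all $\zeta\in\mathbb C^r$ with $\|\mathrm{Re}\,\zeta\|\le\sqrt r$.
* **(K2)** Each of $I'$ and $I''$ has at most $C_1k$ members, and its subset sums $t_T$ form a $2^{-k}$-net of $B(5\sqrt r\,k)$.

By (A4), the loading law is a mixture that gives positive weight to the uniform law on $B(\rho)$. So a positive fraction of the true $t_l$ can be regarded as i.i.d. uniform on $B(1)$.

For such vectors, apply Hoeffding's inequality at each point of a grid of mesh $1/N$ in $\zeta$. For large $C_1$, the failure probabilities sum to $O(N^{-2})$. The summands have bounded derivatives in $\zeta$, so (K1) follows with $C_1/2$ in place of $C_1$. Lemma 1 gives (K2) with mesh $2^{-k-1}$. By the Borel–Cantelli lemma, two disjoint kits with this slack exist for all large $K$.

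Both conditions are invariant under orthogonal transformations. They also survive perturbations of size $O(4^{-K})$. For (K1), the change is $O(e^N4^{-K})$ when $\|\zeta\|\le e^N$, and the bound holds automatically for larger $\|\zeta\|$. We may therefore select two disjoint kits from the given vectors by any fixed rule.

*Step 2: an exact expansion.* Fix a kit and an index $j$. For entire $g$ and $i\le r$, define
$$G_ig(\zeta)=\{g(\zeta_1,\dots,\zeta_i,0,\dots,0)-g(\zeta_1,\dots,\zeta_{i-1},0,\dots,0)\}/\zeta_i,$$
so that $\zeta^\top Gg=g-g(0)$. For $l\in I$ and a set of indices $U$, put
$$D_lg=-\nabla\phi(t_l)^\top Gg-\phi(t_l)\{g-g(0)\},$$
$$E_Ug=g-g(0)-\frac1N\sum_{l\in I\setminus U}(e^{t_l^\top\zeta}-1)D_lg.$$
By (10), $E_\emptyset g$ would vanish if the average were replaced by an expectation.

For $W\ge1$, define
$$|g|_W=\sup\{|g(\zeta)|(1+\|\zeta\|)^{-2}:\ \|\mathrm{Re}\,\zeta\|_\infty\le1,\ \|\mathrm{Im}\,\zeta\|_\infty\le W\}.$$
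This is $O(1)$ uniformly in $W$ and $g\in\mathcal G$. Using the maximum principle when $|\zeta_i|<1$, we get $|G_ig|_W\le8|g|_W$. Together with (K1), this gives
$$|D_lg|_W\le C|g|_W,\qquad|E_Ug|_W\le C\big[\{\ln(N+W)/N\}^{1/2}+|U|/N\big]|g|_W.\tag{11}$$

A *word* $\omega$ is a finite sequence whose entries are stars or distinct indices from $I\setminus\{j\}$. Set $g_\emptyset=g$ and define recursively
$$g_{\omega l}=D_lg_\omega,\qquad g_{\omega*}=E_Ug_\omega,$$
where $U$ consists of $j$ and the indices in $\omega$. Let $Y_\omega=\prod_{l\in\omega}(y_l-1)/N$, a product over the indices only. Iterating the definition of $E_U$ shows that, at $y_l=e^{t_l^\top\zeta}$,
$$g(\zeta)=\sum_{|\omega|<k}Y_\omega g_\omega(0)+\sum_{|\omega|=k}Y_\omega g_\omega(\zeta).\tag{12}$$

*Step 3: the last layer.* Let $\omega$ have length $k$ and contain $m$ stars. Use (11) and the inequality $(\ln x)^{m/2}\le k^{m/2}x$. For large $k$,
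$$|g_\omega(\mathrm i\xi)|\le C^k\lambda^{m/2}(1+\|\xi\|)^3\le C^k\eta^m(1+\|\xi\|)^3,\qquad\xi\in\mathbb R^r.$$
Moreover, $|g_\omega(\zeta)|$ is bounded by a multiple of $(1+\|\zeta\|)^2\exp(3k\|\mathrm{Re}\,\zeta\|_1)$ on $\mathbb C^r$. Indeed, the initial exponent is at most $2M/\rho\le k$, each $D_l$ preserves it, and each $E_U$ raises it by at most two.

By the Paley–Wiener–Schwartz theorem, $g_\omega$ is the Laplace transform of a distribution $\mathcal T$ supported in $[-3k,3k]^r$. A smooth cutoff and Fourier inversion give
$$|\mathcal T(F)|\le C^k\eta^m\|F\|_{C^{r+4}([-4k,4k]^r)}.$$

One of $I'$ and $I''$ omits $j$; call it $I'$. For a finite signed measure $\pi$ on $B(1)$, take $F(t)=\int e^{t^\top\zeta}d\pi(\zeta)$. Apply Lemma 2 to translates of $F/(e^{Ck}\|\pi\|)$, using (K2). This yields
$$\Big|\int g_\omega\,d\pi\Big|=|\mathcal T(F)|\le C^k\eta^m\Big\{\max_{T\subset I'}\Big|\int e^{t_T^\top\zeta}d\pi\Big|+\exp(-2^{k/2})\|\pi\|\Big\}.$$
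By the Hahn–Banach separation theorem in the space of continuous functions on $B(1)$, there are coefficients $c_{\omega T}$ such that
$$\sum_T|c_{\omega T}|\le C^k\eta^m,\qquad\sup_{\zeta\in B(1)}\Big|g_\omega(\zeta)-\sum_Tc_{\omega T}e^{t_T^\top\zeta}\Big|\le C^k\eta^m\exp(-2^{k/2}).\tag{13}$$

Define the multilinear polynomial
$$\Psi(y)=\Psi_{g,j}(y)=\sum_{|\omega|<k}Y_\omega g_\omega(0)+\sum_{|\omega|=k}Y_\omega\sum_{T\subset I'}c_{\omega T}\prod_{l\in T}y_l.$$
Let $y_l^0=e^{\ell_l^\top u}$, so that $|y_l^0-1|\le\eta/4$ on the kit. By (12) and (13),
$$|\Psi(y^0)-g(\zeta)|\le(C\eta)^k\exp(-2^{k/2})\le\exp(-e^{cK}).\tag{14}$$

*Step 4: the variance.* For large $K$, $|Ey_l-1|\le\eta$ on the kit. Consider a form
$$Q=N^{-b}\sum c_{l_1\dots l_b}\prod_{i\le b}(y_{l_i}-1),$$
summed over distinct indices in $I$, with $|c_{l_1\dots l_b}|\le1$ and $b\le k$. Split each factor into its mean and its centered part.

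Two products of centered parts are orthogonal unless they involve the same indices. Hence the term in which $i$ specified positions are centered has $L^2$ norm at most $\eta^{b-i}(\sigma^2b/N)^{i/2}$. Since $\sigma^2b/N\le\eta^2$,
$$\|Q\|_2\le(2\eta)^b,\qquad\mathrm{sd}(Q)\le b(2\eta)^{b-1}\sigma\sqrt{b/N}.\tag{15}$$

By (11) with $W=1$, a word of length $b<k$ with $m$ stars satisfies
$$|g_\omega(0)|\le|g|_1C^b\{\sqrt{\ln N/N}+b/N\}^m\le|g|_1C^b\eta^m.\tag{16}$$
Apply (15) to each of the $2^b$ patterns of stars and sum over $b$. The first part of $\Psi$ has standard deviation $O(N^{-1/2})$.

For the second part, condition on the variables in $I'$. By (13), its coefficients are bounded by $C^k\eta^m\prod_{l\in I'}(1+|y_l|)$, and this product has $L^2$ norm at most $C^k$. By (15), the second part has $L^2$ norm at most $(C\eta)^k\le2^{-k}$. Thus $\mathrm{var}\,\Psi=O(1/K)$.

*Step 5: the mean.* On the complex polydisc $|y_l-1|\le\eta$, define
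$$\bar\phi_0=\frac1N\sum_{l\in I}(y_l-1)\phi(t_l),\quad\bar\phi_1=\frac1N\sum_{l\in I}(y_l-1)\nabla\phi(t_l),\quad\chi(y)=-\frac{\bar\phi_1}{1+\bar\phi_0}.$$
Then $\|\chi\|\le C\eta$. Let $\bar D=N^{-1}\sum_{l\in I}(y_l-1)D_l$. Since $\bar\phi_1=-(1+\bar\phi_0)\chi$, every entire $g$ satisfies $(\bar Dg)(\chi)=g(\chi)-g(0)$. Also $|\bar Dg|_1\le C\eta|g|_1$. Iteration gives
$$g\{\chi(y)\}=\sum_{b\ge0}(\bar D^bg)(0).$$

This series differs from $\Psi(y)$ through three groups of terms.

* Words of length $b<k$ that contain a star contribute $O\{(C\eta)^b(\kappa+b/N)\}$, by (16).
* Sequences of length $b<k$ that repeat an index or contain $j$ contribute $O\{(C\eta)^bb^2/N\}$.
* The last layer of $\Psi$ and the tail of the series contribute $O(2^{-k})$.

Hence $\Psi-g\circ\chi=O(\kappa)$ on the polydisc. Apply Cauchy's estimate on the complex line through $y^0$ and $Ey$. Since $\Psi$ is multilinear,
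$$E\Psi(y)=\Psi(Ey)=\Psi(y^0)+g\{\chi(Ey)\}-g\{\chi(y^0)\}+O(\kappa\Delta).$$
By (10) and (K1), $\chi(y^0)=\zeta+O(\kappa)$. Put $\delta=\{\chi(Ey)-\chi(y^0)\}/\rho$. This vector is $O(\Delta)$ and depends on neither $g$ nor $j$. Taylor's formula, the bound $\Delta\le\kappa$ and (14) give the stated expansion. ∎

## Appendix E. Proof of Theorem 3

Let $\theta^0$ be the true parameter of the study. Choose $C_0$ so large that both $\exp(-e^{cK})$ and $\exp(-2^{K/(2r)})$ are at most $1/n$. By (8), the initial estimator has error $O_p(e^{CK^2}n^{-1/2})$, which is $o_p(n^{-1/3})$.

*Step 1: one update.* Condition on an input $\theta$ with $\Delta=\mathrm{dist}(\theta,\theta^0)\le n^{-1/3}$, and let the batch have size $n'\ge n^{3/4}$. Rotate the true factors and loadings so that $\Delta_j=\theta_j-\theta_j^0$ satisfies $\max_j\|\Delta_j\|=\Delta$. This is harmless, since the influence function is equivariant under the rotation.

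Write $\doteq$ for equality up to an error of norm at most
$$C(\kappa\Delta+n^{-2/3})+\varrho,\qquad\text{where }E\varrho^2\le C/(Kn').$$
We work on the event that all centered batch averages below are at most a small multiple of $n^{-1/3}$. There are $O(K)$ of them. By Chebyshev's inequality, the event fails with probability $O(Kn^{-1/12})$. On it, all second-order terms are $O(n^{-2/3})$.

Since $n^{-1/3}\le4^{-K}$, Proposition 1 applies to the input. Given $(a,w)$, the $y_j$ are independent, have bounded variances, and have means $\exp(\ell_j^\top u-\Delta_j^\top w)$. Hence there is a vector $\delta(w)=O(\Delta)$, common to all $j$, such that
$$E(R_j\mid a,w)=-\Delta_j^\top w-\ell_j^\top\delta(w)+O(\kappa\Delta+1/n).$$
The differences $R_j-(x_j/\mu_j-1)$ and $\check w_j-w$ have conditional second moments $O(1/K)$. Also, $R_j$ and $\check w_j$ are conditionally independent, because they use disjoint sets of counts.

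With $V$ evaluated at the true parameter and factor, put
$$H_V=E(Vww^\top),\qquad\Gamma_V=H_V^{-1}E(Vw\delta^\top),\qquad\xi_j^V=H_V^{-1}Vw(x_j/\mu_j-1).$$
The matrix inverted in Step 4 of the algorithm is $H_V+O(K^{-1/2})$. It follows that
$$\psi_j^V\doteq-\Delta_j-\Gamma_V\ell_j+\bar\xi_j^V.\tag{17}$$

Let $\mathsf P$ be the linear map $(z,u)\mapsto(z,u+\Gamma_1^\top w)$, and let $\tilde\delta=(0,\delta)$. Proposition 1 gives
$$\hat\Sigma\doteq\overline{ww^\top}+E(w\tilde\delta^\top+\tilde\delta w^\top)\doteq\mathsf P\,\overline{ww^\top}\,\mathsf P^\top.$$
By (17),
$$\theta_j+\psi_j^1\doteq\mathsf P^{-\top}(\theta_j^0+\bar\xi_j^1).$$

Replacing $(\theta_j,\Sigma)$ by $(\mathsf P^{-\top}\theta_j,\mathsf P\Sigma\mathsf P^\top)$ changes neither $z$ nor any linear predictor. It therefore leaves the first component of $\mathcal N$ unchanged, and multiplies the second by an orthogonal matrix that does not depend on $j$. Up to that matrix,
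$$\mathcal N(\theta_j+\psi_j^1,\hat\Sigma)\doteq\mathcal N(\theta_j^0+\bar\xi_j^1,\overline{ww^\top}).\tag{18}$$

*Step 2: iteration.* By (A1), $E\|\bar\xi_j^1\|^4\le Cn'^{-2}$, so $E\max_j\|\bar\xi_j^1\|\le CK^{1/4}n'^{-1/2}$. The largest of the $K$ remainders $\varrho$ has mean at most $Cn'^{-1/2}$.

Let $\Delta^{(\nu)}$ be the error after update $\nu$. By (18),
$$\Delta^{(\nu)}\le C\kappa\Delta^{(\nu-1)}+X_\nu+Cn^{-2/3},$$
where $X_\nu\ge0$ has conditional mean at most $CK^{1/4}n_\nu^{-1/2}$. All batches have size $n^{1-o(1)}$. With probability tending to one, the hypotheses of Step 1 therefore hold at every update. Summing the recursion gives
$$\Delta^{(K^2)}=O_p\Big\{(C\kappa)^{K^2}e^{CK^2}n^{-1/2}+K^{1/4}\sqrt{\frac{\ln K}{n}}\sum_{i\ge0}(\sqrt2C\kappa)^i\Big\}=O_p\Big(K^{1/4}\sqrt{\frac{\ln K}{n}}\Big).$$
Thus $\kappa\Delta^{(K^2)}=o_p(n^{-1/2})$.

*Step 3: the final update.* The last batch has $n\{1-o(1)\}$ individuals, so $\doteq$ now means equality up to $o_p(n^{-1/2})$. By (17),
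$$\psi_l^V-\psi_l^1\doteq(\Gamma_1-\Gamma_V)\ell_l+\bar\xi_l^V-\bar\xi_l^1.$$
The terms $\bar\xi_l^V-\bar\xi_l^1$ are centered and uncorrelated across $l$. The matrix $K^{-1}\sum_l\ell_l\ell_l^\top$ has eigenvalues bounded away from zero. Hence $\hat\Gamma=\Gamma_1-\Gamma_V+o_p(n^{-1/2})$, and
$$\psi_j^V-\hat\Gamma\ell_j=-\Delta_j-\Gamma_1\ell_j+\bar\xi_j^V+o_p(n^{-1/2}).$$

The argument for (18) now shows that, up to an orthogonal matrix common to all $j$,
$$\hat\theta_j=\mathcal N(\theta_j^0+\bar\xi_j^V,\overline{ww^\top})+o_p(n^{-1/2}).$$
Linearizing $\mathcal N$ under (A3) gives the batch average of $\varphi_{sij}$. This differs from the full-sample average by $o_p(n^{-1/2})$. The last assertion of the theorem follows from the central limit theorem and the delta method applied to (3). ∎
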